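\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rec}{\mathfrak{r}}
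\DeclareMathOperator{\Sum}{sum}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\bf How much of the Gram tensor does\\ $\ell^p$-norm regularization need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor kernels extend the kernel trick to $\ell^p$ regularization when the conjugate exponent $q$ is an even integer, at the price of a Gram tensor with $n^q$ entries. We determine how many of these entries are needed. For bounded kernels, Lipschitz losses, regularization parameter $\lambda$ and accuracy $\eps$, the answer is $\min\{n^q,\,nN,\,N^2\}$ with $N=\lambda^{1-q}/\eps$, up to constants depending only on $q$. At the level of the statistical error this is $n^{q/2+1}$. We also give an algorithm that learns at the optimal rate in total time $\tilde O(n^{2q/3+5/6})$, which is less than the size of the Gram tensor for every $q\geq4$. No such saving is possible for Hilbertian kernels.
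\end{abstract}

\section{Introduction}

Regularization by an $\ell^p$ norm with $p$ close to $1$ favors approximately sparse models, but it lacks the scalar product on which classical kernel methods are built. Salzo and Suykens \cite{SS} found that a kernel trick survives if the conjugate exponent $q$ is an even integer, provided that the kernel takes $q$ arguments. Salzo, Suykens and Rosasco \cite{SSR} turned this into a dual algorithm whose cost does not depend on the number of features. That algorithm builds a Gram tensor with $n^q$ entries and goes through it at every iteration. Its authors point to this cost as a challenge for further study. Hibraj et al.\ \cite{HPSP} later proposed a compact storage scheme and a Nystr\"om-type subsampling, which they assessed by experiments.

The Hilbert case suggests that little can be done. Cesa-Bianchi, Mansour and Shamir \cite{CMS} proved that, in the worst case, the best use of a budget of kernel evaluations is to discard data and compute the whole Gram matrix of the remaining points; see also \cite{FWY} for ridge regression. If this held for tensor kernels, making full use of $n$ examples would cost $n^q$.

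In this paper we show that it fails for every even $q\geq 4$, and we find the true cost. Our main result gives the number of kernel evaluations required by $\ell^p$ regularization, up to constants, as a function of the sample size, the regularization parameter and the accuracy. To make full use of $n$ examples, $n^{q/2+1}$ evaluations are necessary and sufficient. The upper bound comes from a new completion theorem for Gram tensors, which needs no assumption on rank, coherence or spectral decay. The method attaining it is computationally expensive, so we also give an algorithm whose entire running time is $\tilde O(n^{2q/3+5/6})$. To our knowledge, it is the first method for general tensor kernels that reaches statistical accuracy in less time than it takes to write down the Gram tensor.

Section~\ref{sec:main} sets up the problem and states the results. Section~\ref{sec:theory} presents the tools behind them. All proofs are in the appendix.

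\paragraph{Notation.}
Throughout, $q\geq4$ is an even integer, $p=q/(q-1)$, $n\ge2$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line; $C_\delta$ may also depend on $\delta$. The symbol $\tilde O$ hides a factor $C\log^C n$. The set $\KK$ is countable. Products, powers and inequalities of sequences indexed by $\KK$ are componentwise, and $\Sum(\bu)=\sum_k u_k$. Thus the duality map of $\ell^q(\KK)$ is $\bu\mapsto\bu^{q-1}$.

\section{Motivation and main contribution}
\label{sec:main}

We first recall the tensor kernel method. Then we give its exact cost in kernel evaluations, and finally we present the fast algorithm.

\subsection{Tensor kernel methods}

Let $\Phi\colon\mathcal X\to\ell^q(\KK)$ be a feature map, let $(x_i,y_i)_{i\in[n]}$ be a training set, and write $\Phi_i=\Phi(x_i)$. For $\lambda>0$ we consider
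\begin{equation}
\label{eq:primal}
\min_{\bw\in\ell^p(\KK)} R_n(\bw)+\frac\lambda p\norm{\bw}_p^p=:F(\bw),
\qquad R_n(\bw)=\frac1n\sum_{i=1}^nL(y_i,\scal{\bw}{\Phi_i}).
\end{equation}
Up to a factor, this is the problem of \cite{SSR} with $\gamma=1/(\lambda n)$. Our standing assumption is
\begin{equation}
\label{eq:hyp}
\boxed{\ \norm{\Phi(x)}_q\leq1,\quad\text{and}\quad L(y,\cdot)\text{ is convex and $1$-Lipschitz.}\ }
\end{equation}
After rescaling, it covers every bounded tensor kernel, together with the hinge, logistic, absolute, Vapnik and Huber losses.

For a tuple $I=(i_1,\dots,i_j)$ we write $\Phi_I=\Phi_{i_1}\cdots\Phi_{i_j}$ and $a_I=a_{i_1}\cdots a_{i_j}$. The values of the tensor kernel on the data form the \emph{Gram tensor}
\[
\K(I)=\Sum(\Phi_I),\qquad I\in[n]^q .
\]
By a Gram tensor we always mean one generated by vectors in the unit ball of $\ell^q$. According to \cite[Theorem~3.1]{SSR}, the unique solution of \eqref{eq:primal} is
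\begin{equation}
\label{eq:repr}
\bar\bw=\Big(\frac1{\lambda n}\sum_{i=1}^na_i\Phi_i\Big)^{q-1},
\qquad -a_i\in\partial L(y_i,\scal{\bar\bw}{\Phi_i}),
\end{equation}
where $\bm a$ solves a dual problem that involves $\Phi$ only through $\K$. We call $\bm a$ a \emph{dual solution} for $\K$. By \eqref{eq:hyp}, it lies in $[-1,1]^n$.

Suppose for a moment that the data are i.i.d.\ with $\E\abs{L(y,0)}<+\infty$, and let $R=\E R_n$ be the risk. Every data-dependent $\bw$ then satisfies (Lemma~\ref{lem:sym})
\begin{equation}
\label{eq:stat}
\E R(\bw)\leq\E F(\bw)+C\eps_n,\qquad \eps_n:=\lambda^{1-q}n^{-q/2}.
\end{equation}
Hence solving \eqref{eq:primal} within $\eps_n$ gives the same risk bound as solving it exactly. We call $\eps_n$ the \emph{statistical accuracy}. For $\lambda=n^{-1/2}$ it equals $n^{-1/2}$, which is the minimax excess risk with respect to the unit ball of $\ell^p$.

\subsection{The number of kernel evaluations}

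A \emph{kernel algorithm} is given $n$, $\lambda$, $\eps$, $L$ and the labels. It reads entries of $\K$, chosen adaptively and possibly at random, and returns real coefficients $(\alpha_I)$. They represent
\begin{equation}
\label{eq:expansion}
\bw=\sum_{I\in[n]^{q-1}}\alpha_I\Phi_I ,
\end{equation}
so that $\scal{\bw}{\Phi(\cdot)}$ is a kernel expansion. The iterates of \cite{SSR} are the special case where $(\alpha_I)$ has rank one. Let $Q(n,\lambda,\eps)$ be the least $m$ for which some kernel algorithm reads at most $m$ entries and achieves $\E F(\bw)\leq\min F+\eps$ on every instance satisfying \eqref{eq:hyp}. Our main result is the following.

\begin{theorem}
\label{thm:main}
Set $N=\lambda^{1-q}/\eps$. If $n$ and $N$ exceed a constant depending only on $q$, then
\[
c\,\min\{n^q,\ nN,\ N^2\}\ \leq\ Q(n,\lambda,\eps)\ \leq\ C\,\min\{n^q,\ nN,\ N^2\}.
\]
In particular, $Q(n,\lambda,\eps_n)$ is of order $n^{q/2+1}$ for every $\lambda>0$. The lower bound holds already for the absolute loss, and the upper bound is attained with coefficients of rank one.
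\end{theorem}

\begin{remark}
There are three regimes. If $N\leq n$, it is optimal to keep about $N$ examples and read about $N^2$ of their $N^q$ entries. If $n\leq N\leq n^{q-1}$, each example costs about $N$ evaluations. If $N\geq n^{q-1}$, a constant fraction of the tensor must be read, so that for high accuracy the full Gram tensor of \cite{SSR} cannot be avoided. For $q=2$ the middle regime is empty and the formula becomes $\min\{n,N\}^2$, in agreement with \cite{CMS}.
\end{remark}

\subsection{An algorithm faster than building the Gram tensor}

We use stochastic mirror descent with approximate predictions. These come from a randomized data structure, which we call a \emph{sketch} (Proposition~\ref{prop:sketch}). A sketch receives pairs $(i_s,\beta_s)\in[n]\times[-1,1]$ one at a time. On request it estimates $\scal{(\frac1n\sum_s\beta_s\Phi_{i_s})^{q-1}}{\Phi_i}$, using only entries of $\K$. We write the algorithm for $\lambda=1$; the general case reduces to it by the rescaling in Section~\ref{app:prelim}.

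\begin{algorithm}
\label{algo:fast}
Let $\delta\in\left]0,1/2\right]$ and $n\geq2/\delta$. Set $\theta=1/(\delta n)$, $\rho_t=2\delta^{-1}(1-\theta)^{t-n}$ and $\bu_0=0$. Start $k=\lceil C\sqrt{n\log n}\,\rceil$ independent sketches. For $t=1,\dots,n$:
\begin{enumerate}
\item draw $i_t\in[n]$ and $j_t\in[k]$ uniformly;
\item let $\hat f_t$ be $\rho_{t-1}^{q-1}$ times the estimate of sketch $j_t$ at $i_t$;
\item take $g_t\in\partial L(y_{i_t},\hat f_t)$ and draw $a_t\in\{-2,2\}$ with mean $-g_t$;
\item set $\bu_t=(1-\theta)\bu_{t-1}+\theta a_t\Phi_{i_t}$ and $\beta_t=(1-\theta)^{n-t}a_t/2$, and send $(i_t,\beta_t)$ to all sketches.
\end{enumerate}
Return $\bw=\frac1n\sum_{t=0}^{n-1}\bu_t^{q-1}$.
\end{algorithm}

The vectors $\bu_t$ and $\bw$ are never formed. The output has the form \eqref{eq:expansion} and is stored through the $n$ pairs $(i_t,a_t)$. In running times, a kernel evaluation, a subgradient of the loss, a random draw and an arithmetic operation each count as one step.

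\begin{theorem}
\label{thm:fast}
Algorithm~\ref{algo:fast} runs in time $\tilde O(n^{2q/3+5/6})$. For every training set, every $\lambda>0$ and every $\bv\in\ell^p(\KK)$, its output satisfies
\begin{equation}
\label{eq:fast}
\E\big[F(\bw)-\delta\lambda\norm{\bw}_p^p\big]\leq F(\bv)+\delta\lambda\norm{\bv}_p^p+C_\delta\,\eps_n .
\end{equation}
\end{theorem}

Thus statistical accuracy is reached, up to a small relative change of $\lambda$. For small $\delta$, even this guarantee requires order $n^{q/2+1}$ evaluations (Remark~\ref{rmk:relaxed}). The next statement counts training and prediction together and puts no restriction on the form of the predictor.

\begin{corollary}
\label{cor:learn}
Let $(x_i,y_i)_{i\in[2n]}$ be i.i.d.\ with $\E\abs{L(y,0)}<+\infty$. A learner sees $y_1,\dots,y_n$, reads entries of the Gram tensor of all $2n$ inputs, and outputs numbers $\hat y_{n+1},\dots,\hat y_{2n}$. Fix a sufficiently large constant $A$, and require that
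\[
\frac1n\sum_{i>n}\E L(y_i,\hat y_i)\leq\inf_{\norm{\bv}_p\leq1}R(\bv)+\frac A{\sqrt n}
\]
for all distributions and all $\Phi,L$ satisfying \eqref{eq:hyp}. As $n\to\infty$, the number of entries that is necessary and sufficient is of order $n^{q/2+1}$, with constants depending on $q$ and $A$. The requirement can also be met in total time $\tilde O(n^{2q/3+5/6})$.
\end{corollary}

\begin{table}[t]
\caption{Exponent of $n$ in the cost of reaching statistical accuracy.}
\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
& $p=4/3$ & $p=6/5$ & $p=8/7$ & $p=10/9$\\
\midrule
Size of the Gram tensor & $4$ & $6$ & $8$ & $10$\\
Time of Algorithm~\ref{algo:fast} & $7/2$ & $29/6$ & $37/6$ & $15/2$\\
Optimal number of evaluations & $3$ & $4$ & $5$ & $6$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the exponents. We add three comments on the scope of the results.

\paragraph{Comparison with subsampling.}
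With a budget of $m$ evaluations, the full Gram tensor can be built on $m^{1/q}$ examples, which gives excess risk $m^{-1/(2q)}$. By Corollary~\ref{cor:learn}, the same budget gives excess risk $m^{-1/(q+2)}$ when it is spread over more examples. The two exponents agree only at $q=2$.

\paragraph{Access to the features.}
We study methods that see the data only through the kernel. If the features themselves can be sampled, random feature approximations are available \cite{CMM}. Our lower bounds do not apply to such methods, and our upper bounds do not need such access.

\paragraph{Least squares.}
Let $\abs y\leq1$, and let $L$ be one half of the Huber loss with threshold $2$. Then $L$ satisfies \eqref{eq:hyp} and $(y-\bar t)^2\leq4L(y,t)\leq(y-t)^2$, where $\bar t$ is the projection of $t$ on $[-1,1]$. Hence the upper bounds carry over to least squares with bounded labels, provided that the predictions of the returned model are clipped.

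\section{Main elements of the theoretical analysis}
\label{sec:theory}

From now on $\lambda=1$, so that $\eps=1/N$. We measure errors on the Gram tensor in the following version of the \emph{cut norm} \cite{FK}:
\[
\norm{\mathsf T}_\square=\max_{\bm a^1,\dots,\bm a^q\in[-1,1]^n}\ n^{-q}\sum_{I\in[n]^q}\mathsf T(I)\,a^1_{i_1}\cdots a^q_{i_q}.
\]
This is the norm that controls the learning problem.

\begin{proposition}
\label{prop:stab}
Let $\bm a$ be a dual solution for a Gram tensor $\K'$, and set $\bw=(\frac1n\sum_ia_i\Phi_i)^{q-1}$. Then $F(\bw)\leq\min F+2\norm{\K-\K'}_\square$.
\end{proposition}

Sampling $m$ entries of a bounded tensor at random gives a cut norm error of order $\sqrt{n/m}$. At statistical accuracy this saves nothing. For Gram tensors, the error can be squared.

\begin{theorem}
\label{thm:cut}
For every $m\geq1$, Algorithm~\ref{algo:maxent} below reads at most $2m$ entries of any Gram tensor $\K$ and returns a Gram tensor $\K'$ with
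$\E\norm{\K-\K'}_\square\leq Cn/m$.
\end{theorem}

The method first completes $\K$ in mean square, and then estimates the residual by Monte Carlo. The second step is the classical use of a control variate, as in \cite{Hutch}. For the first step, the closest results are the mean square error $n/m$, up to logarithms, for matrices of bounded max-norm \cite{FS}, and the error $\sqrt{n/m}$ for mixtures of rank one sign tensors observed with noise \cite{GPY}. Both use uniformly sampled entries. Our rank one components are bounded only in $q$-th moment, and we handle their peaks by sampling adaptively.

An \emph{atom} is a tuple $(\bm d,\bm\sigma^1,\dots,\bm\sigma^q)$ with $\bm d\in\{1,2,4,\dots\}^n$, $\sum_id_i\leq3n$, and $\bm\sigma^j\in\{\pm1\}^n$. Let $\mathcal M$ be the set of probability measures $\mu$ on the finite set of atoms such that $\int d_i\,\mathrm d\mu\leq3$ for every $i$. For $\mu\in\mathcal M$ and $I\in[n]^q$ define
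\[
V(I)=\prod_{j=1}^q\sigma^j_{i_j}d_{i_j}^{1/q},\qquad
\K_\mu(I)=\int V(I)\,\mathrm d\mu,\qquad
\Gamma_\mu(I)=\int\prod_{j=1}^qd_{i_j}\,\mathrm d\mu .
\]
We will see that every Gram tensor equals $\K_\mu$ for some $\mu\in\mathcal M$.

Let $\nu$ be the law under which all coordinates are independent, the signs are uniform, and $\nu(d_i\geq\tau)=\tau^{-2}$ for $\tau=1,2,4,\dots$ (no constraint is put on $\sum_id_i$). For a measure $\mu$, set $\mu^1=\mu$. For $\tau=2,4,\dots$, let $\mu^\tau$ be the law under $\mu$ of the peaks $(d_i1_{\{d_i\geq\tau\}})_{i\in[n]}$. With sums over the powers of two $1\le\tau\leq3n$, define the multiscale relative entropy
\[
\Delta(\mu',\mu)=\sum_\tau\frac{\tau}{\log(2\tau)}\KL(\mu'^{\,\tau}\,\|\,\mu^\tau),
\qquad\Psi(\mu)=\Delta(\mu,\nu).
\]

\begin{algorithm}
\label{algo:maxent}\
\begin{enumerate}
\item For $t=1,\dots,m$, let $\mu_t$ minimize $\Psi$ among the $\mu\in\mathcal M$ such that $\K_\mu(I_s)=\K(I_s)$ for all $s<t$. Draw $I_t$ with probability proportional to $\Gamma_{\mu_t}$ and read $\K(I_t)$.
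\item Set $\hat\K=\frac1m\sum_t\K_{\mu_t}$. Read $\K$ at independent uniform positions $J_1,\dots,J_m$, and set $\tilde\K=\hat\K+\frac{n^q}m\sum_t(\K-\hat\K)(J_t)\,1_{\{J_t\}}$.
\item Return a Gram tensor $\K'$ nearest to $\tilde\K$ in cut norm.
\end{enumerate}
\end{algorithm}

The weights in $\Delta$ are chosen so that both parts of the next lemma hold without logarithmic losses. The total entropy is $O(n)$, and every badly predicted entry uses up a part of it.

\begin{lemma}
\label{lem:key}
For all $\mu,\mu'\in\mathcal M$ and $I\in[n]^q$,
\[
(i)\ \ 0\leq\Psi(\mu)\leq Cn,\qquad
(ii)\ \ \big(\K_{\mu'}(I)-\K_\mu(I)\big)^2\leq C\,\Gamma_\mu(I)\,\Delta(\mu',\mu).
\]
\end{lemma}

For the lower bounds we take as features randomly signed characters of a group of order $M$. An entry of $\K$ is then informative only when its $q$ group elements sum to zero, and each new relation of this kind costs about $M$ evaluations. We arrange the problem so that a good solution needs a relation for a constant fraction of the signed points.

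Finally, Algorithm~\ref{algo:fast} rests on the following result. The sketch writes $\bu^{q-1}=\bu^{q/2}\bu^{q/2-1}$ and builds each factor one multiplication at a time, thinning the expansion after each multiplication. Products of at most $q/2$ feature vectors have scalar products that the tensor kernel can compute, so that Hilbertian kernel thinning \cite{DM,SDM} applies to them.

\begin{proposition}
\label{prop:sketch}
Fix a constant $C_0$. There is a sketch that processes a stream $(i_s,\beta_s)_{s\leq n}$ in total time $\tilde O(n^{(2q+1)/3})$. At any time $t$ and for any $i\in[n]$, it returns a number $\hat f(i)\in[-1,1]$ in time $\tilde O(n^{2q/3-1/6})$. Suppose that the stream up to time $t$ is fixed in advance and contains no index more than $C_0\log n$ times. Then, with $\bu=\frac1n\sum_{s\leq t}\beta_s\Phi_{i_s}$,
\[
\frac1n\sum_{i=1}^n\E\big(\hat f(i)-\scal{\bu^{q-1}}{\Phi_i}\big)^2\leq Cn^{-q/2}\big(\norm{\bu}_q^q+n^{-q/2}\big).
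\]
\end{proposition}

\section{Conclusions}

We determined the number of kernel evaluations required by $\ell^p$ regularization with tensor kernels. A constant fraction of the Gram tensor is needed for high accuracy, whereas $n^{q/2+1}$ entries are enough for learning. The lower bound also shows that the exponent must diverge as $p\to1$, for every method that sees only the kernel.

We have not determined the optimal running time. Algorithm~\ref{algo:maxent} solves convex programs of exponential size, and our results place the best time exponent between $q/2+1$ and $2q/3+5/6$. We have also made no attempt to optimize constants, nor to test the algorithms numerically.

\appendix
\section{Appendix}

\subsection{Preliminaries}
\label{app:prelim}

Substitute $\bw=\lambda^{1-q}\bw'$ and replace $L(y,t)$ by $\lambda^{q-1}L(y,\lambda^{1-q}t)$. This preserves \eqref{eq:hyp} and turns $F$ into $\lambda^{1-q}$ times an objective with parameter $1$. For the absolute loss it only rescales the labels. We therefore take $\lambda=1$, $\eps=1/N$ and $\eps_n=n^{-q/2}$ unless stated otherwise.

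We use three elementary inequalities. The first is Young's inequality,
\[
\DC(\bw,\bu):=\tfrac1p\norm{\bw}_p^p-\scal{\bw}{\bu}+\tfrac1q\norm{\bu}_q^q\geq0,
\]
with equality for $\bw=\bu^{q-1}$. The second follows from Taylor's formula:
\begin{equation}
\label{eq:taylor}
\tfrac1q\norm{\bu+\bv}_q^q\leq\tfrac1q\norm{\bu}_q^q+\scal{\bu^{q-1}}{\bv}+\tfrac{q-1}2\Sum\big((\abs{\bu}+\abs{\bv})^{q-2}\bv^2\big).
\end{equation}
By H\"older's inequality the last sum is at most $(\norm{\bu}_q+\norm{\bv}_q)^{q-2}\norm{\bv}_q^2$. The third follows from \eqref{eq:hyp}: if $g\in\partial L(y,f')$, then
\begin{equation}
\label{eq:subgrad}
L(y,z)\geq L(y,f)+g\,(z-f)-2\abs{f-f'}\qquad\text{for all }f,z\in\R.
\end{equation}

\begin{lemma}
\label{lem:sym}
Let $R_n,R_n'$ be the empirical risks of two independent i.i.d.\ samples from the same distribution. Let $P\colon\ell^p(\KK)\to\R$ be continuous and superlinear, with Fenchel conjugate $P^*$. Set $\bm\zeta=\frac1n\sum_i\sigma_i\Phi_i$, with independent uniform signs $\sigma_i$. Then $\E\norm{\bm\zeta}_q^q\leq Cn^{-q/2}$ and
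\[
\E\sup(R-R_n-P)\leq\E\sup(R'_n-R_n-P)\leq\E P^*(2\bm\zeta).
\]
\end{lemma}

\begin{proof}
Khintchine's inequality in each coordinate, followed by Jensen's inequality, gives $\E\norm{\bm\zeta}_q^q\leq Cn^{-q/2}\,\E\Sum\big((\frac1n\sum_i\Phi_i^2)^{q/2}\big)\leq Cn^{-q/2}$. The first displayed inequality is Jensen's. By symmetrization, the middle term is at most $\E\sup_{\bw}\big[\frac2n\sum_i\sigma_iL(y_i,\scal{\bw}{\Phi_i})-P(\bw)\big]$. The contraction principle of \cite{MZ} states that $\E\sup[\psi+\sum_i\sigma_i\varphi_i(f_i)]\leq\E\sup[\psi+\sum_i\sigma_if_i]$ for arbitrary real functions $\psi,f_i$ and $1$-Lipschitz $\varphi_i\colon\R\to\R$. It gives the bound $\E\sup_{\bw}[\scal{\bw}{2\bm\zeta}-P(\bw)]=\E P^*(2\bm\zeta)$.
\end{proof}

Taking $P=\frac\lambda p\norm{\cdot}_p^p$ yields \eqref{eq:stat}.

\subsection{The upper bound on kernel evaluations}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
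Set $\bu=\frac1n\sum_ia_i\Phi_i$ and $f_i=\scal{\bw}{\Phi_i}=n^{1-q}\sum_I\K(I,i)a_I$. Define $f_i'$ in the same way from $\K'$. Then $\frac1n\sum_i\abs{f_i-f_i'}\leq\norm{\K-\K'}_\square$, and $-a_i\in\partial L(y_i,f_i')$ by \eqref{eq:repr}. For every $\bv$, inequality \eqref{eq:subgrad} gives
\[
R_n(\bv)\geq R_n(\bw)-\scal{\bv-\bw}{\bu}-2\norm{\K-\K'}_\square .
\]
It remains to add the convexity inequality $\frac1p\norm{\bv}_p^p\geq\frac1p\norm{\bw}_p^p+\scal{\bv-\bw}{\bu}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
$(i)$ Since entropy is nonnegative, $\KL(\mu^\tau\|\nu^\tau)\leq\int\log(1/\nu^\tau)\,\mathrm d\mu^\tau$. Under $\nu^\tau$, a coordinate takes a given value $d\geq\tau$ with probability $\frac34d^{-2}$ and vanishes with probability $1-\tau^{-2}$. For $\tau=1$ the signs contribute $qn\log2$. Hence
\[
\KL(\mu^\tau\|\nu^\tau)\leq qn\tau^{-2}+2\int\sum_i1_{\{d_i\geq\tau\}}\log(2d_i)\,\mathrm d\mu .
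\]
Multiply by $\tau/\log(2\tau)$ and sum over $\tau$. The claim follows from $\sum_{\tau\leq d}\tau/\log(2\tau)\leq Cd/\log(2d)$ and $\sum_id_i\leq3n$.

$(ii)$ Write $\Delta=\Delta(\mu',\mu)$, which we may assume finite. If $\tau_1\geq\tau_2\geq\tau_3$ are the three largest among $d_{i_1},\dots,d_{i_q}$, then, because $q\geq4$,
\[
V(I)^2\leq\tau_1^{4/q}\tau_3^{2-4/q}\leq\tau_1\tau_3 .
\]
There are fewer than $q^3$ choices for their positions. So it suffices to fix distinct positions $j_1,j_2,j_3$ and to show that
\begin{equation}
\label{eq:sumE}
\sum_E\sqrt{\tau_1\tau_3}\;\abs{\mu'-\mu}(E)\leq C\sqrt{\Gamma_\mu(I)\,\Delta}.
\end{equation}
Here $\abs{\mu'-\mu}$ is the total variation measure, and $E$ runs over the disjoint events $\{d_{i_{j_1}}=\tau_1,\,d_{i_{j_2}}=\tau_2,\,d_{i_{j_3}}=\tau_3\}$ with $\tau_1\geq\tau_2\geq\tau_3$. We split these events into two classes.

Consider first those with $\mu'(E)\leq8\tau_3\,\mu(E)$. Let $H_E^2$ be the sum of $(\sqrt{\mu'}-\sqrt\mu)^2$ over the atoms in $E$. The Hellinger bound gives $\sum_EH_E^2\leq\KL(\mu'\|\mu)\leq\Delta$. By Cauchy--Schwarz,
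\[
\abs{\mu'-\mu}(E)\leq H_E\big(\sqrt{\mu'(E)}+\sqrt{\mu(E)}\big)\leq4H_E\sqrt{\tau_3\,\mu(E)} .
\]
So this class contributes at most $4\sqrt\Delta\,\big(\sum_E\tau_1\tau_3^2\,\mu(E)\big)^{1/2}\leq4\sqrt{\Delta\,\Gamma_\mu(I)}$ to \eqref{eq:sumE}.

Write $\sum'$ for sums over the remaining events. For fixed $\tau$, the events with $\tau_3=\tau$ are determined by the peaks at level $\tau$. The log-sum inequality and the nonnegativity of $x\log(x/y)-x+y$ therefore give
\[
\KL(\mu'^{\,\tau}\|\mu^\tau)\geq\sideset{}{'}\sum_{E:\,\tau_3=\tau}\mu'(E)\Big(\log\frac{\mu'(E)}{\mu(E)}-1\Big)\geq\log(2\tau)\sideset{}{'}\sum_{E:\,\tau_3=\tau}\mu'(E).
\]
Thus $\sum'\tau_3\,\mu'(E)\leq\Delta$. Moreover $\sum'\tau_1\,\mu'(E)\leq3$, since $\mu'\in\mathcal M$. On this class $\abs{\mu'-\mu}(E)\leq2\mu'(E)$, so by Cauchy--Schwarz it contributes at most $2\sqrt{3\Delta}$. As $\Gamma_\mu(I)\geq1$, \eqref{eq:sumE} follows.
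\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
\emph{Representation.} Let $\pi_k=\frac1n\sum_i\Phi_{i,k}^q$, so that $\sum_k\pi_k\leq1$. Let $\bv\in\R^n$ be the random vector equal to $(\pi_k^{-1/q}\Phi_{i,k})_i$ with probability $\pi_k$, and to $0$ with the remaining probability. Then
\[
\E\bv^{\otimes q}=\K,\qquad\sum_iv_i^q\leq n,\qquad\E v_i^q\leq1 .
\]
In particular, the Gram tensors are exactly the elements of $\mathrm{conv}\{\bv^{\otimes q}:\sum_iv_i^q\leq n\}$ whose diagonal entries are at most $1$. This set is compact, so step~3 is well defined.

Let $d_i$ be the least element of $\{1,2,4,\dots\}$ with $d_i\geq v_i^q$. Then $d_i\leq1+2v_i^q$. Given $\bv$, draw independent signs $\sigma_i^j$ with mean $v_id_i^{-1/q}$. The law $\mu$ of the resulting atom belongs to $\mathcal M$ and satisfies $\K_\mu=\K$. Hence the feasible sets in step~1 are nonempty. They are also convex, compact and nested.

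\emph{Step 1.} Define $\mu_{m+1}$ by the same rule as the other $\mu_t$. The derivative of $\Psi$ at $\mu_t$ in the direction $\mu_{t+1}-\mu_t$ is nonnegative. This forces $\mu_{t+1}\ll\mu_t$, and the derivative then equals $\Psi(\mu_{t+1})-\Psi(\mu_t)-\Delta(\mu_{t+1},\mu_t)$. (This is Csisz\'ar's Pythagorean inequality \cite{Csi}.) By Lemma~\ref{lem:key}$(i)$, $\sum_t\Delta(\mu_{t+1},\mu_t)\leq Cn$. Since $\K_{\mu_{t+1}}(I_t)=\K(I_t)$, Lemma~\ref{lem:key}$(ii)$ gives
\[
\sum_{t=1}^m\frac{(\K-\K_{\mu_t})(I_t)^2}{\Gamma_{\mu_t}(I_t)}\leq Cn .
\]
We have $\sum_I\Gamma_{\mu_t}(I)\leq(3n)^q$. So, given the past, the $t$-th term has mean at least $(3n)^{-q}\sum_I(\K-\K_{\mu_t})(I)^2$. By convexity,
\[
s^2:=n^{-q}\sum_I(\K-\hat\K)(I)^2\quad\text{satisfies}\quad\E s^2\leq Cn/m .
\]

\emph{Steps 2 and 3.} The arithmetic-geometric mean inequality gives $\abs{\K_\mu(I)}\leq3$ on $\mathcal M$, and hence $\abs{\K-\hat\K}\leq4$. The maximum in the cut norm is attained at one of $2^{qn}$ choices of sign vectors. Condition on step~1. For each choice, the value at $\tilde\K-\K$ is an average of $m$ independent centered variables, bounded by $8$ and with variance at most $s^2$. Bernstein's inequality and the associated maximal inequality \cite[Chapter~2]{BLM} bound the conditional mean of $\norm{\tilde\K-\K}_\square$ by $C(s\sqrt{n/m}+n/m)$. Thus $\E\norm{\tilde\K-\K}_\square\leq Cn/m$. Finally, $\norm{\K'-\K}_\square\leq2\norm{\tilde\K-\K}_\square$.
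\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Reading all entries gives $Q\leq n^q$. Theorem~\ref{thm:cut} and Proposition~\ref{prop:stab} give $Q\leq CnN$.

For the third bound we subsample, using a fast rate in the spirit of \cite{SSS}. Draw $n'$ examples independently and uniformly from the training set, and let $F'$ be their objective. With $Cn'N$ evaluations we find $\bw$ such that
\[
\E F'(\bw)\leq\E F'(\bar\bw)+\frac1{4N}=\min F+\frac1{4N}.
\]
By \eqref{eq:repr}, $\bar\bw=\bar\bu^{q-1}$ with $\norm{\bar\bu}_q\leq1$ and $-\bar\bu\in\partial R_n(\bar\bw)$. Therefore $F-\min F\geq\DC(\cdot,\bar\bu)$. Apply Lemma~\ref{lem:sym} to the subsample with $P=\frac12\DC(\cdot,\bar\bu)$. We have $P^*(2\bm\zeta)=\frac1{2q}(\norm{\bar\bu+4\bm\zeta}_q^q-\norm{\bar\bu}_q^q)$, and by \eqref{eq:taylor} its mean is at most $C\,\E\norm{\bm\zeta}_q^2\leq C/n'$. Hence
\[
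\E[F(\bw)-F'(\bw)]\leq\tfrac12\E[F(\bw)-\min F]+C/n' .
\]
With $n'=\lceil4CN\rceil$, the two displays give $\E F(\bw)\leq\min F+1/N$.
\end{proof}

\subsection{The lower bound on kernel evaluations}

Let $G=\mathbb F_2^d$ and $M=\abs G$. For $g\in G$ let $\chi_g(x)=(-1)^{g\cdot x}$.

We first study a game. Let $\eta_1,\dots,\eta_D$ be independent and uniform on a set $S\subset G$, and let $s_1,\dots,s_D$ be signs. A deterministic procedure asks at most $m$ adaptive questions $(Z,g)$, with $Z\subset[D]$, $\abs Z\leq q$ and $g\in G$. The answer is $\prod_{l\in Z}s_l$ if $\sum_{l\in Z}\eta_l=g$, and $0$ otherwise. A question is a \emph{hit} if its answer is nonzero and $1_Z\in\mathbb F_2^D$ is outside the span of the indicator vectors of the earlier hits. The \emph{record} $\rec$ of a run lists the times of its hits and their answers. Let $k(\rec)$ be the number of hits.

\begin{lemma}
\label{lem:record}
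The record determines all questions and answers of the run. Let $T(\rec)$ be the union of the sets $Z$ of its hits, and let $\mathcal E_\rec$ be the event that the equations $\sum_{l\in Z}\eta_l=g$ of its hits hold. Then:
\begin{enumerate}
\item[$(i)$] changing signs $s_l$ with $l\notin T(\rec)$ does not change the run;
\item[$(ii)$] summing over all possible records, $\sum_\rec2^{k(\rec)}\,\PP(\mathcal E_\rec)\leq e^{4m/\abs S}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $1_Z$ is in the span of the earlier hits, these hits determine $\sum_{Z}\eta_l$ and $\prod_Zs_l$, and hence the answer. Otherwise the answer is $0$ unless the question is a hit. By induction the record determines the run. Every nonzero answer has $Z\subset T(\rec)$, which gives $(i)$.

The $k$ equations of a record are linearly independent. They determine $k$ of the $\eta_l$ from the others, so $\PP(\mathcal E_\rec)\leq\abs S^{-k}$. There are at most $2^km^k/k!$ records with $k$ hits, and $(ii)$ follows.
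\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $b=\lfloor n/q\rfloor\geq n/(2q)$. The construction has parameters $M$, $D$ and $\beta$, subject to
\[
32M\leq b^{q-1},\qquad D\leq b,\qquad0<\beta\leq1 .
\]

\emph{The instance.} Let $\Omega$ be the disjoint union of $G$ and $\{\pm1\}^D$, each part carrying the uniform measure of mass $1/2$. We write functions on $\Omega$ as pairs, and we denote by $\xi_l$ the coordinates on $\{\pm1\}^D$. We work in $L^q(\Omega)$ and $L^p(\Omega)$. Multiplying by the $1/q$-th and $1/p$-th powers of the point masses identifies these spaces with $\ell^q$ and $\ell^p$, and respects \eqref{eq:expansion}.

The loss is $\abs{y-t}$. The training set consists of
\begin{itemize}
\item $(q-1)b$ \emph{anchors}, with features $(\chi_{g_i},\beta)$ and label $1$;
\item $D$ \emph{hidden points}, with features $\bz_l=(s_l\chi_{\eta_l},\xi_l)$ and label $0$, each repeated $\lfloor b/D\rfloor$ times;
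\item points with zero feature and zero label, up to a total of $n$.
\end{itemize}
Let $\bu$ be $1/n$ times the sum of the anchor features. Set $\bw_0=\bu^{q-1}$, and for any $\bw$ write $\bw[g]=\scal{\bw}{(\chi_g,0)}$. Then $2n^{q-1}\bw_0[g]$ counts the $(q-1)$-tuples of anchors whose group elements sum to $g$. In particular $\bw_0[g]\geq0$ and $\sum_g\bw_0[g]\leq1/2$.

To choose the $g_i$, draw them independently and uniformly, and divide the anchors into $q-1$ classes of size $b$. The sums over the $b^{q-1}$ transversals are uniform and pairwise independent. By Chebyshev's inequality, a given $g$ occurs fewer than $b^{q-1}/(2M)$ times with probability at most $1/8$. So, with probability at least $3/4$, this happens for at most half of the $g\in G$. Also, a $q$-tuple of anchors has sum zero with probability $1/M$, unless every index occurs in it an even number of times. By Markov's inequality we can fix the $g_i$ so that, for a constant $c_0>0$,
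\begin{gather}
S:=\{g:\ 2c_0/M\leq\bw_0[g]\leq2/M\}\quad\text{has}\quad\abs S\geq M/4,\notag\\
\norm{\bu}_q^q\leq C\,(1/M+n^{-q/2}+\beta^q).\label{eq:unorm}
\end{gather}
Here we used that $\bw_0[g]>2/M$ for at most $M/4$ elements.

Now let the $\eta_l$ be uniform on $S$ and the $s_l$ be uniform signs, all independent. Everything else is revealed to the algorithm. An entry of $\K$ is either known in advance or equals a known number plus half the answer to one question of the game. In that question, $Z$ is the set of hidden points that occur an odd number of times. With $\pi=\lfloor b/D\rfloor/n\geq1/(4qD)$, define
\[
\GC(\bw)=\DC(\bw,\bu)+\pi\sum_{l=1}^D\abs{\scal{\bw}{\bz_l}} .
\]
Since $\abs{1-t}\geq1-t$, we have $F\geq\GC+\mathrm{const}$, with equality at every $\bw$ whose predictions at the anchors are at most $1$.

\emph{A good solution.} Let $\bw_1=\bw_0-2\sum_ls_l\,\bw_0[\eta_l]\,(0,\xi_l)$. Then $\scal{\bw_1}{\bz_l}=0$ for all $l$. At the anchors, $\bw_1$ makes the same predictions as $\bw_0$, and these are at most $1$. On $\{\pm1\}^D$ the function $\bu$ is a constant $\beta'\geq\beta/3$. Concavity of $x\mapsto x^{p/2}$ gives $\frac1p\abs{1+t}^p\leq\frac1p+t+\frac12t^2$, and hence
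\begin{equation}
\label{eq:good}
\GC(\bw_1)=\DC(\bw_1,\bu)\leq\beta'^{\,2-q}\sum_l\bw_0[\eta_l]^2\leq C_1\beta^{2-q}D/M^2 .
\end{equation}
Moreover $F(\bw)-F(\bw_1)\geq\GC(\bw)-\GC(\bw_1)$ for every $\bw$.

\emph{What an algorithm achieves.} We claim that there is $c_1>0$ such that the output $\bw$ of a kernel algorithm reading $m$ entries satisfies
\begin{equation}
\label{eq:bad}
\E\,\GC(\bw)\geq c_1/M\qquad\text{whenever }D\geq C\text{ and }m\leq c_1DM .
\end{equation}
By conditioning on its randomness, we may assume that the algorithm is deterministic. Its coefficients $(\alpha_I)$ are then a function of the record $\rec$.

Write $T=T(\rec)$, and let $\tilde\bw$ be the average of \eqref{eq:expansion} over the signs $(s_l)_{l\notin T}$. On $G$, this averaging keeps exactly the terms in which every $\bz_l$ with $l\notin T$ occurs an even number of times, and $(s_l\chi_{\eta_l})^2=1$. On $\{\pm1\}^D$, the function $\bw$ depends only on $\rec$. Thus \emph{$\tilde\bw$ depends only on $\rec$ and on $(\eta_l,s_l)_{l\in T}$.}

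By Lemma~\ref{lem:record}$(i)$, given all the $\eta_l$, the record and $(s_l)_{l\in T}$, the other signs are uniform. For $l\notin T$, the conditional mean of $s_l\scal{\bw}{\bz_l}$ is $\tilde\bw[\eta_l]$. By convexity,
\begin{equation}
\label{eq:avg}
\E\,\GC(\bw)\geq\E\Big[\DC(\tilde\bw,\bu)+\pi\sum_{l\notin T}\abs{\tilde\bw[\eta_l]}\Big].
\end{equation}

Let $B=\{g\in S:\tilde\bw[g]<c_0/M\}$ and $\bv=(\frac1M\sum_{g\in B}\chi_g,0)$. Then $\abs{\bu},\abs{\bv}\leq1$ pointwise, $\int\bv^2\leq\abs B/M^2$, and $\scal{\bw_0-\tilde\bw}{\bv}\geq c_0\abs B/M^2$. For $0<t\leq1$, the inequality $\DC(\tilde\bw,\bu-t\bv)\geq0$ and \eqref{eq:taylor} give
\[
\DC(\tilde\bw,\bu)\geq-t\scal{\tilde\bw}{\bv}+\tfrac1q\norm{\bu}_q^q-\tfrac1q\norm{\bu-t\bv}_q^q\geq(c_0t-Ct^2)\abs B/M^2 .
\]
Taking for $t$ a small constant, we get $\DC(\tilde\bw,\bu)\geq c\abs B/M^2$.

The bracket in \eqref{eq:avg} is therefore at least $c/M$ if $\abs B>\abs S/256$. It is also at least $c/M$ if $\eta_l\notin B$ for at least $D/4$ indices $l\notin T$. If neither holds, then one of the following occurs:
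\begin{enumerate}
\item[(a)] $\abs T>D/2$, and hence $k(\rec)>D/(2q)$;
\item[(b)] $\abs B\leq\abs S/256$, and $\eta_l\in B$ for at least $D/4$ indices $l\notin T$.
\end{enumerate}
A run with record $\rec$ implies $\mathcal E_\rec$. By Lemma~\ref{lem:record}$(ii)$, (a) has probability at most $2^{-D/(2q)}e^{16m/M}$. For (b), fix a possible record $\rec$. Both $\mathcal E_\rec$ and the set $B$ built from $\rec$ depend only on $(\eta_l,s_l)_{l\in T(\rec)}$, and the other $\eta_l$ are independent of these variables. So the probability that $\mathcal E_\rec$ and (b) both hold is at most $\PP(\mathcal E_\rec)\,2^D\,256^{-D/4}=2^{-D}\PP(\mathcal E_\rec)$. Summing over $\rec$, (b) has probability at most $2^{-D}e^{16m/M}$. If $D\geq C$ and $m\leq cDM$, the two probabilities add up to at most $1/2$. This proves \eqref{eq:bad}.

\emph{Choice of the parameters.} Take $\beta=1$. Let $M$ be the largest power of two not exceeding $\min\{b^{q-1}/32,\,c_1N/4\}$, and let $D=\lfloor\min\{b,\,c_1M/(2C_1)\}\rfloor$. If $m\leq c_1DM$, then \eqref{eq:good} and \eqref{eq:bad} give $\E[F(\bw)-\min F]\geq c_1/(2M)\geq2/N$. So the algorithm fails on some instance. Finally,
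\[
DM\geq c\min\{n,N\}\min\{n^{q-1},N\}=c\min\{n^q,nN,N^2\}.\qedhere
\]
\end{proof}

\begin{remark}
\label{rmk:relaxed}
Take instead $M$ of order $\kappa n^{q/2}$ with $\kappa$ small, $\beta=M^{-1/q}$, and $D=\lfloor c_1M^{2/q}/(2C_1)\rfloor$. By \eqref{eq:unorm} and Young's inequality, $\norm{\bw}_p^p\leq C(\GC(\bw)+1/M)$ for every $\bw$. If $\delta\leq c$ and $m\leq c_1DM$, then \eqref{eq:good} and \eqref{eq:bad} give
$\E\big[F(\bw)-\delta\norm{\bw}_p^p-F(\bw_1)-\delta\norm{\bw_1}_p^p\big]\geq c_1/(4M)$.
For small $\kappa$ this exceeds any prescribed multiple of $\eps_n$. So \eqref{eq:fast} also requires order $n^{q/2+1}$ evaluations.
\end{remark}

\subsection{The sketch}

The next two lemmas are variants of known results, and we prove them in the form that we need. The first is the self-balancing walk of \cite{ALS}, analyzed as in \cite{DM} and applied to vectors augmented as in \cite{HSSZ}. The second uses repeated halving, as in \cite{DM,SDM}.

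\begin{lemma}
\label{lem:sign}
Let $\bv_1,\dots,\bv_b$ be fixed vectors of norm at most $2$ in a Hilbert space. One can draw signs $\sigma_i$ online, using $O(b)$ scalar products for each, so that their joint law is symmetric and, for all $t\leq b$ and all $\bz$,
\[
\E\Big(\sum_{i\leq t}\sigma_i\scal{\bv_i}{\bz}\Big)^2\leq C\log(2b)\min\Big\{\norm{\bz}^2,\ \sum_{i\leq t}\scal{\bv_i}{\bz}^2\Big\}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound by $\norm{\bz}^2$ for vectors of norm at most $1$. Indeed, one can apply it to the vectors $(\bv_i,\bm e_i)/3$, where $(\bm e_i)$ is the standard basis of $\R^b$, and test against $(\bz,0)$ and $(0,\sum_{i\leq t}\scal{\bv_i}{\bz}\bm e_i)$.

Let $\kappa=6\log(2b)$, $\bm S_i=\sum_{j\leq i}\sigma_j\bv_j$ and $m_i=-\scal{\bm S_{i-1}}{\bv_i}/\kappa$. Draw $\sigma_i\in\{\pm1\}$ with mean $m_i$ if $\abs{m_i}\leq1$, and with mean $0$ otherwise. This law is symmetric.

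Consider the auxiliary process that sets $\sigma_i=m_i$ in the second case. For that process, Hoeffding's lemma gives
\[
\E e^{\scal{\bm S_i}{\bz}}\leq e^{\scal{\bv_i}{\bz}^2/2}\,\E e^{\scal{\bm S_{i-1}}{\bz'}},\qquad\bz'=\bz-\scal{\bv_i}{\bz}\bv_i/\kappa .
\]
Since $\kappa\norm{\bz'}^2\leq\kappa\norm{\bz}^2-\scal{\bv_i}{\bz}^2$, induction yields $\E e^{\scal{\bm S_i}{\bz}}\leq e^{\kappa\norm{\bz}^2/2}$. Hence $\E\scal{\bm S_i}{\bz}^2\leq\kappa\norm{\bz}^2$ and $\PP(\abs{m_i}>1)\leq2e^{-\kappa/2}$. The two processes can thus be coupled so that they differ with probability at most $b^{-2}$. The true process always satisfies $\scal{\bm S_t}{\bz}^2\leq b^2\norm{\bz}^2$, and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:thin}
Let $r\geq1$, let $B$ be a power of two, and set $\Lambda=C\log^3(2rB)$. Consider a fixed list of at most $rB$ vectors $\bv_i$ in the unit ball of a Hilbert space. One can select online a sublist of at most $r$ of them, using $\Lambda(r^2+rB)$ scalar products and operations, so that each is selected with probability at most $1/B$. Moreover, let $\bm e$ be $B$ times the sum of the vectors selected by time $t$, minus $\sum_{i\leq t}\bv_i$. Then, for all $\bz$,
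\[
\E\scal{\bm e}{\bz}^2\leq\Lambda\min\Big\{B^2\norm{\bz}^2,\ B\sum_{i\leq t}\scal{\bv_i}{\bz}^2\Big\}.
\]
\end{lemma}

\begin{proof}
We run rounds $j=1,\dots,\log_2B$ in a pipeline. Round $j$ pairs consecutive survivors of round $j-1$, which gives at most $rB2^{-j}$ pairs. It groups consecutive pairs in blocks of size $\lceil r2^j/B\rceil$, so there are at most $B^24^{-j}$ blocks. Independently in each block, it applies Lemma~\ref{lem:sign} to the differences $\bv-\bv'$ of the pairs, and keeps $\bv$ or $\bv'$ according to whether the sign is $+1$ or $-1$. A round costs $O(r^2+rB)$. Given the earlier rounds, each vector survives it with probability at most $1/2$.

The vector $\bm e$ is the sum over the rounds of $2^{j-1}\big(\sum\sigma\,(\bv-\bv')-\bv^\circ\big)$, where $\bv^\circ$ is the vector waiting for a partner at time $t$, or $0$ if there is none. Given the earlier rounds, the blocks are independent and centered. So the conditional second moment of this term in the direction $\bz$ is at most $C4^j\log(2r)$ times the smaller of
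\[
B^24^{-j}\norm{\bz}^2\qquad\text{and}\qquad\sum\scal{\bv}{\bz}^2,
\]
where the sum runs over the survivors of round $j-1$ at time $t$. That sum has mean at most $2^{1-j}\sum_{i\leq t}\scal{\bv_i}{\bz}^2$. The triangle inequality in $L^2$ over the rounds concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Let $h=q/2$ and $r=n^{(q-1)/3}\log^{C_2}(2n)$, where $C_2$ will be chosen large. The symbol $\lesssim$ hides factors $C\log^C(2n)$ that do not depend on $C_2$.

\emph{Hilbert structures.} Put $\bz_s=\beta_s\Phi_{i_s}$ and $\bm\omega=\frac1n\sum_i\Phi_i^2$, and discard the coordinates at which $\bm\omega$ vanishes. The triangle inequality and the bound on the multiplicities give
\begin{equation}
\label{eq:omega}
\norm{\bm\omega}_h\leq1,\qquad\bu^2\leq\frac1n\sum_{s\le t}\bz_s^2\lesssim\bm\omega .
\end{equation}
For $1\leq j\leq h$ let $\bm\omega_j=\frac1n\sum_i\Phi_i^{q-2j}$, with $\bm\omega_h=1$. By Jensen's inequality, $\bm\omega_j\geq\bm\omega^{h-j}$. Let $\mathcal H_j$ be the Hilbert space with scalar product $\Sum(\bv\bv'\bm\omega_j)$. By H\"older's inequality, a product of $j$ vectors $\bz_s$ lies in the unit ball of $\mathcal H_j$. The scalar product of two such products costs $n$ kernel evaluations if $j<h$, and one if $j=h$.

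\emph{Construction.} Set $\bar r_j=r$ for $j<h$, and $\bar r_h=r\sqrt n$. Let $r_0=1$ and $r_j=nr_{j-1}/B_j$. Here $B_j\ge1$ is the largest power of two for which $r_j\geq\bar r_j$, or $B_j=1$ if there is none. Thus $r_j\leq2\bar r_j$ always, and $r_j\geq\bar r_j$ whenever $B_j>1$.

We maintain growing lists $\mathcal L_0,\dots,\mathcal L_h$ of products, stored through their indices. The list $\mathcal L_0$ contains only the empty product. The input of level $j$ consists of all products $\bv\bz_s$ with $\bv\in\mathcal L_{j-1}$, appended in a fixed order as they become available. Its length is at most $nr_{j-1}=r_jB_j$. The list $\mathcal L_j$ is selected from it by Lemma~\ref{lem:thin} in $\mathcal H_j$, with parameters $r_j$ and $B_j$.

Put $\bm A_j=r_j^{-1}\sum_{\bv\in\mathcal L_j}\bv$. We run an independent copy of this construction, marked by primes, and return
\[
\hat f(i)=\Sum(\bm A_h\,\bm A'_{h-1}\,\Phi_i).
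\]
This is a combination of at most $4r^2\sqrt n$ entries of $\K$, and it lies in $[-1,1]$. Since $r\geq n$, each level costs $\tilde O(nr^2)$ over the whole stream. These are the stated running times.

\emph{Error.} Let $\bm E_j=\bm A_j-\bm A_{j-1}\bu$, so that $\bm A_l-\bu^l=\sum_{j\leq l}\bm E_j\bu^{l-j}$. If $B_j=1$, then $\bm E_j=0$. In general, $r_jB_j\bm E_j$ is the vector $\bm e$ of Lemma~\ref{lem:thin}. The expected sum of the squares of the inputs of level $j$ is at most $(\sum_s\bz_s^2)^j/(B_1\cdots B_{j-1})\lesssim r_jB_j\,\bm\omega^j$. We apply the lemma conditionally on the lower levels, using its first bound with $\bz=\bm g/\bm\omega_j$ and its second bound with the coordinate functionals. For every fixed sequence $\bm g$ we obtain
\begin{equation}
\label{eq:Ej}
\E\scal{\bm E_j}{\bm g}^2\lesssim\bar r_j^{-2}\Sum(\bm g^2\bm\omega^{j-h}),\qquad\E\bm E_j^2\lesssim\bm\omega^j/\bar r_j .
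\end{equation}
The second bound and \eqref{eq:omega} give $\bm W:=\E(\bm A'_{h-1})^2\lesssim\bu^{q-2}+\bm\omega^{h-1}/r$. Now
\[
\hat f(i)-\scal{\bu^{q-1}}{\Phi_i}=\sum_{j\leq h}\scal{\bm E_j}{\bu^{h-j}\bm A'_{h-1}\Phi_i}+\sum_{j<h}\scal{\bm E'_j}{\bu^{q-1-j}\Phi_i}.
\]
We bound the second moment of each term by \eqref{eq:Ej}, using the independence of the two copies. Averaging over $i$ replaces $\Phi_i^2$ by $\bm\omega$. With \eqref{eq:omega} and H\"older's inequality, the resulting bounds are
\begin{align*}
\text{for }\bm E_h:&\quad(nr^2)^{-1}\Sum(\bm\omega\bm W)\lesssim(nr^2)^{-1}\big(\norm{\bu}_q^{q-2}+1/r\big),\\
\text{for }\bm E_j,\ j<h:&\quad r^{-2}\Sum\big((\bu^2/\bm\omega)^{h-j-1}\bu^2\bm W\big)\lesssim r^{-2}\big(\norm{\bu}_q^q+\norm{\bu}_q^2/r\big),\\
\text{for }\bm E'_j:&\quad r^{-2}\Sum\big((\bu^2/\bm\omega)^{h-j-1}\bu^q\big)\lesssim r^{-2}\norm{\bu}_q^q .
\end{align*}
Let $\kappa=\max\{\norm{\bu}_q,n^{-1/2}\}$. The mean square error is then
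\[
\lesssim r^{-2}\kappa^q+r^{-3}\kappa^2\leq\big(r^{-2}+r^{-3}n^{q/2-1}\big)\kappa^q\leq2\log^{-2C_2}(2n)\,n^{-q/2}\kappa^q ,
\]
because $2(q-1)/3\geq q/2$. A large $C_2$ absorbs the hidden logarithms.
\end{proof}

\subsection{The fast algorithm and the learning guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The $k$ sketches and the $n$ estimates each cost $\tilde O(n^{2q/3+5/6})$ in total. Note that $\bu_t=\rho_t\cdot\frac1n\sum_{s\leq t}\beta_s\Phi_{i_s}$, with $1\leq\rho_t\leq C_\delta$ and $\norm{\bu_t}_q\leq2$. Set $\bw_t=\bu_t^{q-1}$, so that $\norm{\bw_t}_p^p=\norm{\bu_t}_q^q$, and set $e_t=\hat f_t-\scal{\bw_{t-1}}{\Phi_{i_t}}$.

\emph{Adaptivity.} The stream depends on earlier estimates, so Proposition~\ref{prop:sketch} does not apply directly. We show that a single sketch has little influence on the stream. The use of about $\sqrt n$ copies comes from \cite{HKMMS}, and answering from a random one follows \cite{Blanc}.

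Regard the randomness of each sketch as a seed drawn in advance. Fix $t$, and let $X$ be the value that $e_t^2/(\norm{\bu_{t-1}}_q^q+\eps_n)$ would take if $j_t=1$. It is a function of the first seed, of the history $(i_s,a_s)_{s<t}$ and of $i_t$. Moreover $X\leq C_\delta n^{q/2}$.

Let $\PP'$ be the law under which the history is generated with an additional independent seed in place of the first one, while $X$ is still computed from the original seed. Under $\PP'$ the history is independent of that seed. For a suitable $C_0$, some index occurs in it more than $C_0\log n$ times with probability at most $Cn^{-q}$. Proposition~\ref{prop:sketch} therefore gives $\E'X\leq C_\delta\eps_n$.

Condition on all seeds, on the history before time $s$, and on $i_s$. The probability that $a_s=2$ is then an average of $k$ numbers in $[1/4,3/4]$, one for each sketch. Its values under $\PP$ and $\PP'$ differ by at most $1/(2k)$. Hence $\log(\mathrm d\PP/\mathrm d\PP')$ is a sum of fewer than $n$ terms, each bounded by $2/k$ in absolute value. The conditional mean of each term under $\PP$ is a Kullback--Leibler divergence, which is at most the corresponding $\chi^2$-divergence, and so at most $2/k^2$. By Azuma's inequality and the choice of $k$, we have $\PP(\mathrm d\PP/\mathrm d\PP'>3)\leq n^{-q}$. Thus
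\[
\E X\leq3\,\E'X+C_\delta n^{q/2}n^{-q}\leq C_\delta\eps_n .
\]
The same holds for every sketch, and $j_t$ is independent of the seeds, the history and $i_t$. Using $\abs e\leq\delta x/4+e^2/(\delta x)$ for $x>0$, we conclude that
\begin{equation}
\label{eq:et}
\E\abs{e_t}\leq\tfrac\delta4\,\E\norm{\bw_{t-1}}_p^p+C_\delta\eps_n .
\end{equation}

\emph{Descent.} Since $\norm{\bu_t-\bu_{t-1}}_q\leq4\theta$, inequality \eqref{eq:taylor} gives
\[
\frac{\DC(\bv,\bu_t)-\DC(\bv,\bu_{t-1})}\theta\leq\scal{\bw_{t-1}-\bv}{a_t\Phi_{i_t}-\bu_{t-1}}+C\theta\big(\norm{\bu_{t-1}}_q+\theta\big)^{q-2}.
\]
By Young's inequality, the last term is at most $\frac\delta2\norm{\bw_{t-1}}_p^p+C_\delta\eps_n$. By \eqref{eq:subgrad} and the convexity of $\frac1p\norm{\cdot}_p^p$, the first term on the right has mean at most $F(\bv)-\E F(\bw_{t-1})+2\E\abs{e_t}$. We average over $t$ and use \eqref{eq:et}, together with $\DC\geq0$, $\DC(\bv,0)=\frac1p\norm{\bv}_p^p$ and $n\theta=1/\delta$. This yields
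\begin{equation}
\label{eq:iterates}
\frac1n\sum_{t=0}^{n-1}\E\big[F(\bw_t)-\delta\norm{\bw_t}_p^p\big]\leq F(\bv)+\delta\norm{\bv}_p^p+C_\delta\eps_n .
\end{equation}
The function $F-\delta\norm{\cdot}_p^p$ is convex because $\delta\leq1/p$, and \eqref{eq:fast} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
For the upper bounds we show that, for any $\lambda$, the expected test loss can be made at most $\inf_{\bv}\{R(\bv)+2\lambda\norm{\bv}_p^p\}+C\eps_n$. The choice $\lambda=n^{-1/2}$ then gives the result. By rescaling, it is enough to prove this bound for $\lambda=1$. Let $R'_n$ be the empirical risk on the test points.

\emph{Evaluations.} Apply Theorem~\ref{thm:cut} to all $2n$ inputs with $m=n^{q/2+1}$. Let $\bm a$ be a dual solution for the training block of $\K'$, and predict $\hat y_i=n^{1-q}\sum_{I\in[n]^{q-1}}\K'(I,i)a_I$. Let $\bw$ be as in Proposition~\ref{prop:stab}. Both $F(\bw)-\min F$ and $\frac1n\sum_{i>n}\abs{\hat y_i-\scal{\bw}{\Phi_i}}$ are at most $C\norm{\K-\K'}_\square$, whose mean is at most $C\eps_n$. Lemma~\ref{lem:sym} gives $\E R_n'(\bw)\leq\E F(\bw)+C\eps_n$, and the bound follows.

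\emph{Time.} Run Algorithm~\ref{algo:fast} with $\delta=1/2$, building the sketches on all $2n$ inputs and doubling $\rho_t$ accordingly. Put the test points in random order. At step $t$, predict the $t$-th test point by the rescaled estimate of sketch $j_t$. These predictions are not fed back, so that point is uniform and independent of the history and the seeds. Hence \eqref{eq:et} also holds for its error. By Lemma~\ref{lem:sym} with $P=\frac18\norm{\cdot}_p^p$, its expected loss is at most $\E\big[R_n(\bw_{t-1})+\frac14\norm{\bw_{t-1}}_p^p\big]+C\eps_n$. Since $1/p-\delta\geq1/4$, the bound follows from \eqref{eq:iterates}.

\emph{Lower bound.} Let $x=(\eta,s)$ be uniform on $G\times\{\pm1\}$. Take $\Phi(x)=s\chi_\eta\in L^q(G)$, with the uniform probability on $G$, the label $y=M^{-1/q}s$, and the absolute loss. The function $\bv=M^{1/p}1_{\{0\}}$ has $\norm{\bv}_p=1$ and zero risk.

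Condition on the training labels and on the randomness of the learner. The learner then plays the game of Lemma~\ref{lem:record} with $D=2n$ and $S=G$. Part $(ii)$ and Jensen's inequality give $\E\,k(\rec)\leq6m/M$. By part $(i)$, the label of a test point outside $T(\rec)$ has a uniform sign given the run. So the expected test loss is at least $M^{-1/q}\big(1-6qm/(nM)\big)$. Let $M$ be the largest power of two not exceeding $(\sqrt n/(4A))^q$. If $m\leq nM/(12q)$, the loss is at least $2A/\sqrt n$. Hence the requirement forces $m$ to be at least of order $n^{q/2+1}$.
\end{proof}

\end{document}
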